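# Existence of metastable equilibria in non-convex variational problems with separated phases

Claude

*Autonomous unpublished manuscript*

A multi-well energy need not have a minimizer, and in more than one dimension it is not evident that its equilibrium equations have any solution. This paper proves that they do when the stored energy is a minimum of quasiconvex or polyconvex phase energies which satisfy standard coercivity and growth conditions and are *separated*: no two of them come close to the relaxed energy at the same strain. For arbitrarily large dead loads, and all boundary data admitting a state of finite energy, the mixed boundary value problem has exact weak solutions with energy arbitrarily close to the infimum. No interfacial energy and no compatibility between the wells is required. For finitely many phases there is a continuum of such solutions, unless a single-phase state is a global minimizer.

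Separation is verified for any finite number of pairwise non-tangent quadratic wells. It is also verified for a class of three-dimensional generalized neo-Hookean wells with arbitrary depths and arbitrary, pairwise non-proportional transformation stretches. In both cases the solutions are weak local minimizers. In the second case they preserve orientation, are injective almost everywhere, and satisfy the equilibrium equations in spatial form. Finally, every quadratically coercive integrand with Lipschitz derivative is a uniform $C^1$ limit of smooth integrands for which all these boundary value problems are solvable.

**Keywords:** non-convex variational problem; phase transitions; metastability; finite deformation theory; Euler–Lagrange equations; dual algebraic equation.

## 1. Introduction

The subject of this paper is the multi-phase variational problem
$$
P(u)=\int_\Omega W(\nabla u)\,dx-\ell(u)\to\min,\qquad W=\min_i W_i, \tag{1}
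$$
where $W_i$ is the stored energy of the $i$th phase and $\ell$ is the work of the dead loads. Energies of this form are standard in the geometrically linear theory of coherent phase transformations (Kohn 1991) and in the finite deformation theory of martensite (Ball & James 1987). Minimizing sequences may form ever finer mixtures of phases, so the direct method does not provide a solution of the equilibrium equation
$$
-\operatorname{div}DW(\nabla u)=b. \tag{2}
$$

For a bar the difficulty can be avoided. Statics determines the stress up to a constant, and the strain is a root of an algebraic equation. Choosing different roots at different points gives a continuum of metastable equilibria (Ericksen 1975). Building on Gao & Strang (1989), Gao (1998) developed this procedure into a duality and triality theory for non-convex problems. His Theorem 10 constructs a deformation from a statically admissible stress $\tau$ and a root $T$ of a dual algebraic equation, provided that $\tau T^{-1}$ is curl free. In one dimension the proviso is empty. In higher dimensions it contains the whole existence problem: can the stress and the roots be chosen so that the strains fit together?

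The known answers either change the problem or restrict the data. Relaxation gives macroscopic states and Young measures (Dacorogna 1989). Adding interfacial energy restores minimizers but changes the equations (Šilhavý 2011; Grandi *et al.* 2020). Abstract perturbation principles give minimizers for a dense set of possibly very rough loads, not for a given load (Stegall 1978). Convex integration gives stress-free solutions for suitable boundary data (Müller & Šverák 1999; Conti *et al.* 2007). It also gives solutions of scalar non-monotone equations (Kim & Yan 2018) and of systems containing special configurations of matrices (Müller & Šverák 2003). Ball & James (2015) obtain metastable states from incompatibility between the wells. On the other hand, some multi-well problems have no strong local minimizers except global ones (Grabovsky & Truskinovsky 2023). Ball (2002) lists as an open problem the need for general methods to produce equilibria which are not global minimizers. We know of no existence theorem for (2) covering vector-valued multi-well problems with general data.

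We prove such a theorem for separated phases. The distribution of phases is treated as an independent unknown. For each distribution the deformation is minimized *exactly*, while the distribution itself is minimized only *approximately*, by the principle of Ekeland (1974). The resulting state satisfies the Weierstrass condition up to a small error at almost every point. If the phases are separated, this error is too small to allow a wrong phase on any set of positive measure, and so (2) holds exactly.

The ingredients have a history. Our metric on phase distributions is the one Ekeland used for controls. The inequality it yields is the stability condition of Mielke *et al.* (2002) for rate-independent transformations. The fact that relaxation removes concave kinks underlies the work of Ball *et al.* (2000). The new points are that these facts together give exact solutions of the unrelaxed problem, and that the required separation holds uniformly in strain for frame-indifferent models with any finite number of wells. The relaxed energy, which is generally unknown for three or more wells, need not be computed.

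Section 2 states the assumptions and defines separation. Section 3 studies stable phase distributions, and Section 4 proves the existence and multiplicity theorems. Section 5 treats finite deformation theory. Section 6 treats quadratic wells, general integrands and a two-dimensional version of Gao's double-well problem. The last section records what remains open.

## 2. Primal problem and framework for multi-phase systems

Let $\Omega\subset\mathbb R^n$ be a bounded, connected, open Lipschitz set. Its boundary is split into measurable parts $\Gamma_u$ and $\Gamma_t$, with $\Gamma_u$ of positive surface measure. Fix $1<p<\infty$, $\bar u\in W^{1,p}(\Omega;\mathbb R^m)$, and loads $b\in L^{p'}(\Omega;\mathbb R^m)$ and $\bar t\in L^{p'}(\Gamma_t;\mathbb R^m)$. Put
$$
\ell(u)=\int_\Omega b\cdot u\,dx+\int_{\Gamma_t}\bar t\cdot u\,d\Gamma .
$$
The phases are indexed by $i\in\mathcal I$. Matrices carry the Euclidean norm, and $c,C,K$ denote positive constants. We work under either of the following assumptions.

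**(A1) Polynomial growth.** The set $\mathcal I$ is finite or countable, and $\mathcal D=\mathbb R^{m\times n}$. Each $W_i:\mathcal D\to[0,\infty)$ is quasiconvex and of class $C^1$, and
$$
|DW_i|\le K(1+W_i)^{1-1/p},\qquad W(F)\ge c|\Lambda F|^p-K .
$$
Here either $\Lambda F=F$, or $m=n$ and $\Lambda F=\frac12(F+F^T)$. If $\mathcal I$ is infinite, then $W_i(0)\to\infty$ as $i\to\infty$. The admissible set is $\mathcal U_a=\{u\in W^{1,p}:u=\bar u\text{ on }\Gamma_u\}$.

**(A2) Finite deformations.** The set $\mathcal I$ is finite, $m=n<p$, and $\mathcal D=\{F:\det F>0\}$. Each $W_i$ is polyconvex, that is, a convex lower semicontinuous function of the minors of $F$, with values in $[0,\infty]$. It is infinite outside $\mathcal D$, and on $\mathcal D$ it is of class $C^1$ and satisfies
$$
|DW_i(F)F^T|+|F^TDW_i(F)|\le K(1+W_i(F)),\qquad W(F)\ge c|F|^p-K .
$$
The set $\mathcal U_a$ consists of those $u\in W^{1,p}$ with $u=\bar u$ on $\Gamma_u$ and
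$$
\int_\Omega\det\nabla u\,dx\le|u(\Omega)|. \tag{3}
$$
We assume that it contains a state of finite energy.

Condition (3) is preserved by weak convergence in $W^{1,p}$. When $\det\nabla u>0$ almost everywhere, it says that almost every point has at most one preimage (Ciarlet & Nečas 1987). For such $u$ it is therefore preserved by composition, on either side, with orientation-preserving diffeomorphisms.

Under (A1) the functions $(1+W_i)^{1/p}$ have a common Lipschitz constant, so that
$$
|W_i(F+H)-W_i(F)|\le C|H|\,(1+W_i(F)+|H|^p)^{1-1/p}. \tag{4}
$$
Under (A2), Gronwall's inequality along a path from $I$ to $A$ gives, as in Ball (2002),
$$
|W_i(AF)-W_i(F)|+|W_i(FA)-W_i(F)|\le C|A-I|\,(1+W_i(F)) \tag{5}
$$
for $A$ in any fixed compact subset of $\mathcal D$. In both cases $W$ is locally the minimum of finitely many $W_i$, and is continuous on $\mathcal D$. By the Poincaré or Korn inequality, $P$ is bounded below and its sublevel sets are bounded in $W^{1,p}$.

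Phase $i$ is called *active* at $F$ if $W_i(F)=W(F)$. If just one phase is active at $F$, then $W$ is of class $C^1$ near $F$.

**PROBLEM 1** Find $u\in\mathcal U_a$ with $P(u)<\infty$ such that exactly one phase is active at $\nabla u(x)$ for almost every $x$, and
$$
\int_\Omega DW(\nabla u):\nabla\varphi\,dx=\ell(\varphi) \tag{6}
$$
for every test field $\varphi$ vanishing on $\Gamma_u$. Under (A1) the test fields range over $W^{1,p}$. Under (A2) they have the form $\varphi=\psi\circ u$ with $\psi\in C_c^1(\mathbb R^n;\mathbb R^n)$.

Under (A2), equation (6) is Cauchy's equilibrium equation in the deformed configuration. This is the form established by Ball (2002) for minimizers of a single polyconvex energy.

We call $u$ a *weak local minimizer* if there is $\eta>0$ such that $P(u)\le P(w)$ for all $w\in\mathcal U_a$ with
$$
\|\nabla w-\nabla u\|_\infty\le\eta\ \text{ under (A1)},\qquad \|\nabla w(\nabla u)^{-1}-I\|_\infty\le\eta\ \text{ under (A2)}.
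$$

Let $Q$ be the open unit cube centred at the origin, and let $\varphi\in C_c^\infty(Q;\mathbb R^m)$. Under (A1) put $F_\varphi=F+\nabla\varphi$. Under (A2) put $F_\varphi=F(I+\nabla\varphi)$, and admit only those $\varphi$ for which $\mathrm{id}+\varphi$ is a diffeomorphism of $Q$. The *relaxed energy* and the *excess energy* of phase $i$ are defined on $\mathcal D$ by
$$
\widehat W(F)=\inf_\varphi\int_QW(F_\varphi)\,dy,\qquad G_i=W_i-\widehat W\ge0 .
$$
Under (A1), $\widehat W$ is the usual quasiconvex envelope.

**DEFINITION 1** The phases are *separated*, with gap $\delta>0$, if
$$
G_i(F)+G_j(F)\ge\delta\qquad\forall F\in\mathcal D,\ i\ne j. \tag{7}
$$

To verify (7) one needs only an upper bound for $\widehat W$. Simple laminates will suffice.

**LEMMA 1** Let $A=a\otimes\nu$ with $|\nu|=1$. Under (A1),
$$
2\widehat W(F)\le W_i(F-A)+W_j(F+A).
$$
Under (A2), if $a\cdot\nu=0$,
$$
2\widehat W(F)\le W_i(F-FA)+W_j(F+FA).
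$$

*Proof.* Choose $\zeta\in C_c^\infty(Q;[0,1])$ equal to $1$ outside a set of small measure. Choose a smooth periodic function $\rho$ with $|\rho'|\le1$ such that $\rho'$ takes each of the values $\pm1$ on nearly half a period. For $\varphi=\lambda^{-1}\zeta(y)\rho(\lambda\nu\cdot y)\,a$ we have $\nabla\varphi=\zeta\rho'A+O(1/\lambda)$.

If $a\cdot\nu=0$, then $\mathrm{id}+\varphi$ maps each line parallel to $a$ to itself. Its derivative along that line is $1+\lambda^{-1}\rho\,a\cdot\nabla\zeta$, which is also its Jacobian. Hence it is a diffeomorphism for large $\lambda$.

In both cases $F_\varphi$ stays in a fixed compact subset of $\mathcal D$. Let $\lambda\to\infty$, and then let the measures of the exceptional sets tend to zero. $\square$

## 3. Stable phase distributions

Let $\mathcal X$ be the set of measurable maps $\chi:\Omega\to\mathcal I$, identified when they agree almost everywhere, with the metric
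$$
d(\chi,\chi')=|\{\chi\ne\chi'\}|.
$$
This space is complete, because a sequence with summable successive distances is eventually constant at almost every point. Define
$$
L(u,\chi)=\int_\Omega W_{\chi(x)}(\nabla u)\,dx-\ell(u),\qquad \Pi(\chi)=\inf_{u\in\mathcal U_a}L(u,\chi).
$$
Then $L(u,\chi)\ge P(u)$. Equality holds if $\chi(x)$ is active at $\nabla u(x)$ almost everywhere, in which case $\chi$ is called a *phase distribution of $u$*. Every state of finite energy has one, obtained by taking the first active index. In particular $\inf\Pi=\inf P$.

**LEMMA 2** The function $\Pi$ is lower semicontinuous on $\mathcal X$. Whenever $\Pi(\chi)$ is finite, the infimum defining it is attained.

*Proof.* Suppose that $\chi_k\to\chi$ and that $L(u_k,\chi_k)$ tends to a finite limit. Since $P(u_k)$ is bounded, we may pass to a subsequence with $u_k\rightharpoonup u\in\mathcal U_a$ and $\sum_kd(\chi_k,\chi)<\infty$. Then $\ell(u_k)\to\ell(u)$, and the sets
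$$
\Omega_r=\{x:\chi_k(x)=\chi(x)\ \forall k\ge r\}
$$
increase to $\Omega$ up to a null set.

For each $i$ and each measurable $E\subset\Omega$, the functional $\int_EW_i(\nabla u)\,dx$ is sequentially weakly lower semicontinuous in $W^{1,p}$. Under (A1) this follows from the theorem of Acerbi & Fusco (1984) for non-negative quasiconvex Carathéodory integrands of $p$-growth. Under (A2) it follows from convexity and the weak continuity of minors for $p>n$ (Ball 1977). Thus, for every finite $\mathcal I'\subset\mathcal I$,
$$
\sum_{i\in\mathcal I'}\int_{\Omega_r\cap\{\chi=i\}}W_i(\nabla u)\,dx\le\liminf_k\int_\Omega W_{\chi_k}(\nabla u_k)\,dx .
$$
Letting $r\to\infty$ and $\mathcal I'\uparrow\mathcal I$ gives $L(u,\chi)\le\lim L(u_k,\chi_k)$. This proves the first assertion. The choice $\chi_k=\chi$ proves the second. $\square$

**DEFINITION 2** A distribution $\chi$ is *$\varepsilon$-stable* if $\Pi(\chi)\le\Pi(\chi')+\varepsilon d(\chi,\chi')$ for all $\chi'\in\mathcal X$.

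Ekeland's principle applies to any lower semicontinuous function which is bounded below on a complete metric space. For $\Pi$ it states that, given $\varepsilon>0$ and $\chi_0$ with $\Pi(\chi_0)<\infty$, there is an $\varepsilon$-stable $\chi$ with
$$
\Pi(\chi)+\varepsilon d(\chi,\chi_0)\le\Pi(\chi_0). \tag{8}
$$

Stability is a global inequality. The next lemma turns it into a pointwise one.

**LEMMA 3** If $\chi$ is $\varepsilon$-stable and $u$ minimizes $L(\cdot,\chi)$, then
$$
G_{\chi(x)}(\nabla u(x))\le\varepsilon\quad\text{for almost every }x. \tag{9}
$$

*Proof.* Put $f=W_\chi(\nabla u)\in L^1(\Omega)$. Let $x_0$ be a Lebesgue point of $\nabla u$, $f$ and $b$ at which $F=\nabla u(x_0)\in\mathcal D$. As $r\to0$,
$$
F_r(y):=\nabla u(x_0+ry)\to F,\qquad f_r(y):=f(x_0+ry)\to f(x_0)\quad\text{in }L^1(Q).
$$
Fix a field $\varphi$ admitted in the definition of $\widehat W$. Let $v_r=u$ outside $x_0+rQ$, and for $y\in Q$ put
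$$
v_r(x_0+ry)=\begin{cases}u(x_0+ry)+r\varphi(y)&\text{under (A1)},\\ u(x_0+r\Psi(y)),\quad\Psi=\mathrm{id}+\varphi,&\text{under (A2)}.\end{cases}
$$
Then $v_r\in\mathcal U_a$ and $\|v_r-u\|_\infty\to0$. Under (A2) the latter follows from the continuity of $u$.

The gradient $H_r(y)=\nabla v_r(x_0+ry)$ equals $F_r+\nabla\varphi$ or $(F_r\circ\Psi)\nabla\Psi$, respectively. Hence $H_r\to F_\varphi$ in measure. By (4) or (5), $W(H_r)$ is at most $C(1+f_r)$ or $C(1+f_r\circ\Psi)$, and these bounds converge in $L^1(Q)$. Vitali's theorem gives $\int_QW(H_r)\to\int_QW(F_\varphi)$.

Let $\chi_r$ equal $\chi$ outside the small cube, and select an active phase of $\nabla v_r$ inside it. Stability gives $L(u,\chi)\le L(v_r,\chi_r)+\varepsilon r^n$. After division by $r^n$ we obtain
$$
\int_Qf_r\,dy\le\int_QW(H_r)\,dy+\varepsilon+\|v_r-u\|_\infty\int_Q|b(x_0+ry)|\,dy .
$$
Let $r\to0$ and take the infimum over $\varphi$. The result is $f(x_0)\le\widehat W(F)+\varepsilon$. $\square$

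## 4. Existence and multiplicity of equilibria

Throughout this section (A1) or (A2) holds, and the phases are separated with gap $\delta$. By a *stable equilibrium* we mean a minimizer $u$ of $L(\cdot,\chi)$ for some $\delta/4$-stable $\chi$. The next theorem justifies the name.

**THEOREM 1** (Existence theorem) (a) Every stable equilibrium $u$ solves Problem 1, and the associated $\chi$ is its only phase distribution. For almost every $x$, with $i=\chi(x)$ and $F=\nabla u(x)$,
$$
W_j(F)-W_i(F)\ge\tfrac12\big(G_i(F)+G_j(F)\big)\ge\tfrac12\delta\qquad\forall j\ne i. \tag{10}
$$
Moreover, $u$ minimizes $P$ among all admissible states with phase distribution $\chi$.

(b) Let $v\in\mathcal U_a$ have finite energy, let $\chi_0$ be a phase distribution of $v$, and let $0<\varepsilon\le\delta/4$. Then there is a stable equilibrium $u$, with an $\varepsilon$-stable phase distribution $\chi$, such that
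$$
P(u)+\varepsilon d(\chi,\chi_0)\le P(v). \tag{11}
$$
In particular, the infimum of $P$ over the solutions of Problem 1 equals its infimum over $\mathcal U_a$.

*Proof.* By Lemma 3, $G_i(F)\le\delta/4$. Together with (7) this gives
$$
W_j-W_i=(G_i+G_j)-2G_i\ge\tfrac12(G_i+G_j),
$$
which is (10). Thus $\chi(x)$ is the only active phase, $P(u)=L(u,\chi)$, and $DW(\nabla u)=DW_\chi(\nabla u)$ almost everywhere.

For any test field $\varphi$ and small $|t|$, the state $u+t\varphi$ is admissible. Under (A2) this holds because it equals $(\mathrm{id}+t\psi)\circ u$. By (4) or (5) and dominated convergence, $L(u+t\varphi,\chi)$ is differentiable at its minimum point $t=0$, and (6) follows. If $w$ has phase distribution $\chi$, then $P(w)=L(w,\chi)\ge L(u,\chi)=P(u)$. This proves (a).

For (b), note that $\Pi(\chi_0)\le L(v,\chi_0)=P(v)$. Take $\chi$ from (8) and $u$ from Lemma 2. $\square$

By (11), a state whose energy is within $\gamma$ of the infimum can be brought to equilibrium by changing its phases on a set of measure at most $\gamma/\varepsilon$. Also, by (9), the solution only uses strains at which $W\le\widehat W+\varepsilon$. It remains a solution for every energy which agrees with $W$ in a neighbourhood of those strains. The kinks of $W$ may therefore be rounded off.

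The non-uniqueness found by Ericksen also persists in higher dimensions.

**THEOREM 2** (Multiplicity theorem) Let $\mathcal I$ be finite. Suppose that no global minimizer of $P$ has a constant phase distribution, as is the case when the infimum is not attained. Then, for every $\gamma>0$, there is a continuum of stable equilibria with $P(u)\le\inf P+\gamma$.

*Proof.* Let $S$ be the set of non-constant $\chi$ which are $\varepsilon$-stable for some $\varepsilon<\delta/4$ and satisfy $\Pi(\chi)<\inf P+\gamma$. By Lemma 2 and the hypothesis, each of the finitely many constant distributions has $\Pi>\inf P$. Hence $S$ is non-empty by (8). We show that it has no isolated point.

Let $\chi\in S$ be $\varepsilon$-stable, with minimizer $u$, and fix $\varepsilon<\varepsilon'<\delta/4$. Since $\Omega$ is connected and $\chi$ is not constant, there are $i\in\mathcal I$ and $X\in C_c^\infty(\Omega;\mathbb R^n)$ with $\int_{\{\chi=i\}}\operatorname{div}X\,dx\ne0$. For small $|t|$ put
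$$
\Psi_t=\mathrm{id}+tX,\qquad\chi_t=\chi\circ\Psi_t^{-1},\qquad u_t=u\circ\Psi_t^{-1}.
$$
The volume of $\{\chi_t=i\}$ has non-zero derivative at $t=0$, so
$$
c|t|\le d(\chi_t,\chi),\qquad d(\chi_t,\chi)\to0\ \text{ as }t\to0. \tag{12}
$$
A change of variables gives
$$
L(u_t,\chi_t)=\int_\Omega W_\chi\big(\nabla u(\nabla\Psi_t)^{-1}\big)\det\nabla\Psi_t\,dx-\ell(u_t).
$$
This is differentiable at $t=0$, by (4) or (5) and because $(u_t-u)/t\to-(\nabla u)X$ in $L^p$. Replacing $X$ by $-X$ if necessary, we obtain $\Pi(\chi_t)\le\Pi(\chi)+o(t)$ as $t\downarrow0$.

By (8), there is an $\varepsilon'$-stable $\chi_t^*$ with
$$
\Pi(\chi_t^*)+\varepsilon'd(\chi_t^*,\chi_t)\le\Pi(\chi)+o(t). \tag{13}
$$
In view of (12), this forces $\chi_t^*\ne\chi$ for small $t>0$. Combining (13) with the $\varepsilon$-stability of $\chi$ and the triangle inequality gives
$$
(\varepsilon'-\varepsilon)\,d(\chi_t^*,\chi_t)\le\varepsilon d(\chi_t,\chi)+o(t).
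$$
Hence $\chi_t^*\to\chi$, and $\chi_t^*\in S$ for small $t$.

The closure of $S$ is therefore a non-empty perfect subset of a complete metric space, and contains a Cantor set. By lower semicontinuity, each of its elements is $\delta/4$-stable and satisfies $\Pi\le\inf P+\gamma$. By Theorem 1(a), distinct elements give distinct equilibria. $\square$

## 5. Applications in finite deformation theory

Let $m=n=3$. For $F\in\mathcal D$ write $J=\det F$ and $\bar F=J^{-1/3}F$. Let $B_1,\dots,B_N$ be distinct, symmetric, positive definite matrices of determinant one. Consider the frame-indifferent phases
$$
W_i(F)=\Phi(z_i)+\alpha_iJ^s+\beta_iJ^{-s}+\omega_i,\qquad z_i=\operatorname{tr}(\bar FB_i\bar F^T)\ge3, \tag{14}
$$
where $\alpha_i,\beta_i>0$ and $\omega_i\in\mathbb R$. We assume that $\Phi\in C^2[3,\infty)$, $k,s>0$, and
$$
cz^{k-1}\le\Phi'(z)\le Cz^{k-1},\qquad0\le\Phi''(z)\le Cz^{k-2},\qquad\frac3{2k}+\frac1s<1. \tag{15}
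$$
For example, $\Phi$ may be any polynomial of degree $k\ge2$ with non-negative coefficients.

The minimum of $W_i$ is attained exactly on $SO(3)U_i$, where $U_i=(\beta_i/\alpha_i)^{1/(6s)}B_i^{-1/2}$. Thus the transformation stretches $U_i$ and the depths of the wells are arbitrary, provided that no two stretches are proportional.

After the same constant is added to every phase, the conditions on $W_i$ in (A2) hold. Indeed, $\operatorname{tr}(FB_iF^T)/y$ is convex in $(F,y)$ and non-increasing in $y>0$, while $J^{2/3}$ is concave. Hence $z_i$ is convex in $(F,J)$. Extending $\Phi$ by $\Phi(3)$ for $z<3$ shows that $W_i$ is polyconvex. The bounds on $DW_i$ follow from (15). Finally, Young's inequality gives $|F|^p\le|\bar F|^{2k}+J^s$, where
$$
\frac1p=\frac1{2k}+\frac1{3s}<\frac13 .
$$
We use this value of $p$.

It remains to prove separation. The estimate must hold for arbitrarily large and arbitrarily degenerate strains, since no pointwise bound on $\nabla u$ is available.

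**PROPOSITION 1** For $i\ne j$ put $\Delta_{ij}(F)=|\bar F|^{2k-2}\,|\bar F(B_i-B_j)|^2$. There is $c>0$ such that
$$
G_i+G_j\ge c\,\Delta_{ij},\qquad\Delta_{ij}\ge c\qquad\text{on }\mathcal D. \tag{16}
$$

*Proof.* The laminates of Lemma 1 preserve $J$, so the lower bound they give for $G_i+G_j$ depends only on $\bar F$. We therefore write $F$ for $\bar F$. Put $z=|F|^2$, which is comparable to every $z_l$. Order the two indices so that $z_i\ge z_j$, and set
$$
B=B_i-B_j,\qquad\theta=\Phi'(z_i)/\Phi'(z_j)\in[1,C].
$$
Since $B_i\ne B_j$ and their determinants agree, $B$ is indefinite. Writing $B=BB^+B$, with $B^+$ the pseudoinverse, we find
$$
|z_i-z_j|\le C|FBF^T|\le C|FB|^2. \tag{17}
$$

*Step 1: the gain from a shear.* Let $|\nu|=1$, $a\cdot\nu=0$ and $|Fa|=1$. On the line $F+t\,Fa\otimes\nu$ we have
$$
z_l(t)=z_l+2t\,Fa\cdot FB_l\nu+t^2\,\nu\cdot B_l\nu\ge3 .
$$
This non-negative quadratic satisfies $z_l'(t)^2\le Cz_l(t)$, and $z_l(t)\le Cz$ for $|t|\le\sqrt z$. By (15), the second derivative of $\Phi(z_l(t))$ is at most $Cz^{k-1}$ on that interval. Lemma 1 gives
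$$
G_i+G_j\ge2t\,\Phi'(z_j)\,q-Cz^{k-1}t^2,\qquad q:=Fa\cdot F(\theta B_i-B_j)\nu .
$$
Since $|q|\le C\sqrt z$, we may take $t$ to be a small fixed multiple of $q$, which yields $G_i+G_j\ge cz^{k-1}q^2$. For the first inequality in (16) it suffices to find $a$ and $\nu$ with $q\ge c|FB|$. We distinguish two cases, using a small constant $\theta_0>0$.

*Step 2: the case $\theta\le1+\theta_0$.* Because $B$ is indefinite, $\mathbb R^3$ has a basis of unit vectors $\nu$ with $\nu\cdot B\nu=0$. Fix such a basis. One of its members satisfies $|FB\nu|\ge c|FB|$. The vector $a=B\nu/|FB\nu|$ is orthogonal to $\nu$, and
$$
q=|FB\nu|+(\theta-1)\,Fa\cdot FB_i\nu\ge c|FB|-C(\theta-1)\sqrt z .
$$
By (15), $\theta-1\le C(z_i-z_j)/z$. Hence (17) gives $(\theta-1)^2z\le C\theta_0|FB|^2$. We now fix $\theta_0$ so small that $q\ge c|FB|$.

*Step 3: the case $\theta>1+\theta_0$.* Let $\lambda_-$ and $\lambda_+$ be the smallest and largest eigenvalues of $M=F(\theta B_i-B_j)F^T$. Then
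$$
\lambda_+\ge\tfrac13\operatorname{tr}M\ge\tfrac13(\theta-1)z_i .
$$
We also have $\lambda_-\le\theta-1$. Indeed, if $\lambda_->0$, Minkowski's determinant inequality applied to $\theta FB_iF^T\ge FB_jF^T+\lambda_-I$ gives $\theta\ge1+\lambda_-$. Finally,
$$
z_i\ge\tfrac12(z_i+z_j)\ge3\big[\det\tfrac12(B_i+B_j)\big]^{1/3}>3,
$$
where the last lower bound does not depend on $F$. Consequently
$$
\lambda_+-\lambda_-\ge\theta_0(z_i/3-1)\ge cz .
$$
Let $v_\pm$ be orthonormal eigenvectors for $\lambda_\pm$, and take
$$
a=\frac{F^{-1}(v_+-v_-)}{\sqrt2},\qquad\nu=\frac{F^T(v_++v_-)}{|F^T(v_++v_-)|}.
$$
These vectors satisfy the conditions of Step 1, and
$$
q=\frac{\lambda_+-\lambda_-}{\sqrt2\,|F^T(v_++v_-)|}\ge c\sqrt z\ge c|FB|.
$$

*Step 4: the lower bound for $\Delta_{ij}$.* Let $s_1\ge s_2\ge s_3$ be the singular values of $F$. The range of $B$ has dimension at least two, so it contains a unit vector $v$ with $|Fv|\ge s_2$. Thus
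$$
|FB|^2\ge cs_2^2\ge cs_2s_3=c/s_1\ge cz^{-1/2}.
$$
Since $k>3/2$, we conclude that $\Delta_{ij}\ge cz^{k-3/2}\ge c$. $\square$

**THEOREM 3** (Metastability theorem for finite deformations) Let the phases be given by (14) and (15), and suppose that $\mathcal U_a$ contains a state of finite energy. Then Theorems 1 and 2 apply for all loads $b,\bar t\in L^{p'}$. Every stable equilibrium is a weak local minimizer, has $\det\nabla u>0$ almost everywhere, and is injective almost everywhere. If $k>3$, it is injective on $\Omega$.

*Proof.* The phases are separated by Proposition 1. Let $u$ be a stable equilibrium, and let $F$, $i$ and $j$ be as in (10). Write $g=W_j-W_i=g_1+g_2$, where
$$
g_1=\Phi(z_j)-\Phi(z_i),\qquad g_2=\alpha J^s+\beta J^{-s}+\omega
$$
and $\alpha,\beta,\omega$ are the differences of the coefficients in (14). By (10) and (16), $1+\Delta_{ij}(F)\le Cg(F)$.

Let $|A-I|\le\eta\le\frac12$. Replacing $F$ by $AF$ multiplies each $z_l$ by $1+O(\eta)$. It changes $z_j-z_i$ by at most $C\eta|\bar F(B_i-B_j)\bar F^T|$. Since
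$$
g_1=(z_j-z_i)\int_0^1\Phi'\big((1-t)z_i+tz_j\big)\,dt,
$$
it follows from (15) and (17) that
$$
|g_1(F)|\le C\Delta_{ij}(F),\qquad|g_1(AF)-g_1(F)|\le C\eta\,\Delta_{ij}(F).
$$
In particular $|g_2(F)|\le Cg(F)$. Furthermore,
$$
|\alpha|J^s+|\beta|J^{-s}\le|\alpha J^s+\beta J^{-s}|+2|\alpha\beta|^{1/2},
$$
so that $|g_2(AF)-g_2(F)|\le C\eta(1+|g_2(F)|)$. Altogether $g(AF)\ge(1-C\eta)g(F)>0$ for a small $\eta$ depending only on the material.

Every admissible $w$ with $\|\nabla w(\nabla u)^{-1}-I\|_\infty\le\eta$ therefore has the same phase distribution as $u$. Theorem 1(a) gives $P(w)\ge P(u)$.

The sign of the determinant and injectivity almost everywhere follow from $P(u)<\infty$ and (3). If $k>3$, the distortion $|\nabla u|^3/\det\nabla u$ belongs to $L^{2k/3}$ with $2k/3>2$. A non-constant $W^{1,3}$ map whose distortion is integrable to a power greater than two is open (Villamor & Manfredi 1998). If two points had the same image, disjoint neighbourhoods of them would have images overlapping in an open set, contrary to (3). $\square$

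For two twin-related wells of equal depth, with no loads and affine boundary values taken from the interior of a twinning segment, the infimum is not attained (Ball & James 1992). Theorem 3 nevertheless provides a continuum of weak local minimizers below every higher energy level.

Since the wells and their depths are free, the class (14) approximates any frame-indifferent law, isotropic or not, on any compact range of strains.

**THEOREM 4** (Approximation theorem for finite deformations) Let $V\in C^1(\mathcal D)$ satisfy $V(RF)=V(F)$ for all $R\in SO(3)$. Let $\mathcal K\subset\mathcal D$ be compact and $\gamma>0$. There are finitely many phases of the form (14), with $k=4$ and $s=2$, such that
$$
|W_i(F)-V(F)|+|DW_i(F)-DV(F)|<\gamma
$$
whenever $F\in\mathcal K$ and phase $i$ is active at $F$.

*Proof.* The function $W_0(F)=|\bar F|^8-81+J^2+J^{-2}-2$ is non-negative and vanishes exactly on $SO(3)$. For $F,U\in\mathcal D$ put
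$$
w(F,U)=V(U)+\lambda W_0(FU^{-1}).
$$
Let $\mathcal S$ be a compact set of symmetric positive definite matrices which is the closure of its interior, and whose interior contains $U_F=(F^TF)^{1/2}$ for every $F\in\mathcal K$.

If $U$ minimizes $w(F,\cdot)$ on $\mathcal S$, comparison with $U_F$ gives $V(U)\le w(F,U)\le V(F)$. Thus $W_0(FU^{-1})\le C/\lambda$. As $\lambda\to\infty$, it follows that $U\to U_F$ and $w(F,U)\to V(F)$, uniformly for $F\in\mathcal K$.

For large $\lambda$ the point $U$ is interior to $\mathcal S$. Since $w(F,RU)=w(F,U)$, it is a local minimizer in $\mathcal D$. Differentiating along $U(I+tZ)$ for arbitrary $Z$ gives
$$
F^TD_Fw(F,U)=U\,DV(U).
$$
Frame indifference gives $F^TDV(F)=U_FDV(U_F)$. We can therefore fix $\lambda$ so that $|w-V|+|D_Fw-DV|<\gamma/2$ at all minimizing pairs $(F,U)$.

Now take finite nets $\{U_i\}\subset\mathcal S$, with no two elements proportional and with mesh tending to zero. The functions $W_i=w(\cdot,U_i)$ have the form (14). Any limit of pairs $(F,U_i)$, with $F\in\mathcal K$ and $i$ active at $F$, is a minimizing pair. By compactness, a sufficiently fine net has the required property. $\square$

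## 6. Multi-well problems with polynomial growth

### 6.1 Non-tangent phases and quadratic wells

**THEOREM 5** (Metastability theorem for non-tangent phases) Assume (A1) with $p=2$. Suppose that all the $DW_i$ have Lipschitz constant at most $\kappa$, and that
$$
|W_i-W_j|+|DW_i-DW_j|^2\ge\gamma>0\qquad\text{for }i\ne j. \tag{18}
$$
Then the phases are separated with gap $\delta=\gamma/(1+4n\kappa)$. There is $\eta=\eta(n,\kappa,\gamma)>0$ such that, for every stable equilibrium $u$ and almost every $x$, we have $W=W_{\chi(x)}$ on the ball of radius $\eta$ about $\nabla u(x)$. In particular, $u$ is a weak local minimizer.

*Proof.* Put $g=W_i-W_j$ and $S=G_i+G_j$. For every rank-one matrix $A$, Lemma 1 gives $S\ge Dg:A-\kappa|A|^2$. Some rank-one $A_0$ of norm one satisfies $Dg:A_0\ge|Dg|/\sqrt n$. Optimizing over its multiples gives $S\ge|Dg|^2/(4n\kappa)$. Also $S\ge|G_i-G_j|=|g|$. Hence $S\ge\delta$.

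For $|H|\le\eta$ we have
$$
|g(F+H)-g(F)|\le|Dg(F)|\,\eta+\kappa\eta^2\le\Big(\eta\sqrt{4n\kappa/\delta}+\kappa\eta^2/\delta\Big)S(F).
$$
Choose $\eta$ so that the bracket is less than $\frac12$, and apply (10) and Theorem 1(a). $\square$

The geometrically linear theory uses the quadratic wells
$$
W_i(F)=\tfrac12\,\mathbb C_i(\Lambda F-\mu_i):(\Lambda F-\mu_i)+\omega_i,\qquad i=1,\dots,N. \tag{19}
$$
Here $\Lambda F=\frac12(F+F^T)$, the $\mathbb C_i$ are positive definite elasticity tensors, and the $\mu_i$ are stress-free strains. Two wells are called *tangent* if their energies and stresses agree at some strain. This never happens for equal moduli and distinct $\mu_i$. For general moduli it happens for at most one value of $\omega_i-\omega_j$.

**COROLLARY 1** If no two of the wells (19) are tangent, then Theorems 1, 2 and 5 apply. If in addition the moduli are equal, then for every minimizing sequence $v_l$ there are stable equilibria $u_l$ with $\|u_l-v_l\|_{W^{1,2}}\to0$.

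*Proof.* We may add a constant to make all the $W_i$ non-negative. The derivative of $g=W_i-W_j$ is affine. If it has no zero, its norm has a positive lower bound. If $Dg(F_0)=0$, then $g(F_0)\ne0$ and $|g-g(F_0)|\le C|Dg|^2$. In both cases (18) holds.

Apply Theorem 1(b) to $v_l$ with $\varepsilon=\delta/4$, obtaining $u_l$ and $\chi_l$. By (11), the set $E_l$ on which the phases change has measure tending to zero. For equal moduli the differences $W_i-W_j$ are affine. Korn's inequality and the minimality of $u_l$ give
$$
c\|v_l-u_l\|_{W^{1,2}}^2\le L(v_l,\chi_l)-L(u_l,\chi_l)\le P(v_l)-\inf P+C\int_{E_l}(1+|\nabla v_l|)\,dx .
$$
The right-hand side tends to zero, since $\nabla v_l$ is bounded in $L^2$. $\square$

Thus, for equal moduli, every energy-minimizing microstructure is generated by exact, locally minimizing equilibria.

### 6.2 General integrands

**THEOREM 6** (Density theorem) Let $V:\mathbb R^{m\times n}\to\mathbb R$ have a Lipschitz derivative and satisfy $V(F)\ge c|F|^2-K$. For every $\gamma>0$ there is $\widetilde V\in C^\infty(\mathbb R^{m\times n})$ with
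$$
\sup\big(|\widetilde V-V|+|D\widetilde V-DV|\big)<\gamma
$$
and the following property. For every domain and all data as in Section 2 with $p=2$, the functional $\int_\Omega\widetilde V(\nabla u)\,dx-\ell(u)$ has a weak local minimizer which solves its Euler–Lagrange equation.

*Proof.* We may assume that $V\ge0$. Let $\kappa$ be a Lipschitz constant for $DV$. For $Z$ in the lattice $h\mathbb Z^{m\times n}$ put
$$
W_Z(F)=V(Z)+DV(Z):(F-Z)+\kappa|F-Z|^2 .
$$
Then
$$
\tfrac12\kappa|F-Z|^2\le W_Z(F)-V(F)\le\tfrac32\kappa|F-Z|^2,\qquad|DW_Z-DW_{Z'}|\ge\kappa|Z-Z'|.
$$
These convex phases satisfy the assumptions of Theorem 5. Let $\eta$ be the radius it provides.

A phase active at $F$ has $|F-Z|\le Ch$. Hence $W=\min_ZW_Z$ satisfies $|W-V|\le Ch^2$, and $|DW-DV|\le Ch$ almost everywhere. Take a radial mollifier $\rho$ supported in the ball of radius $\min(h,\eta/2)$, and put
$$
\widetilde V=\rho*W-\kappa\int|H|^2\rho(H)\,dH .
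$$
For small $h$ this function has the required distance from $V$. If $u$ is a stable equilibrium for $W$, then $\widetilde V=W_{\chi(x)}$ on the ball of radius $\eta/2$ about $\nabla u(x)$, for almost every $x$. So $u$ is a solution and a weak local minimizer for $\widetilde V$. $\square$

The perturbation is independent of $x$ and of the data. It is small in $C^1$, but not in $C^2$.

### 6.3 The quartic double well and the dual algebraic equation

Let $n=2$, $m=1$, $p=4$ and $\mu>0$, and consider
$$
V(\nabla u)=\tfrac12\big(\tfrac12u_x^2-\mu\big)^2+\tfrac14u_y^4 . \tag{20}
$$
With $\sigma=\frac12u_x^2-\mu$, the stress is $\tau=(\sigma u_x,u_y^3)$. The dual algebraic equation of Gao (1998, equation (116)) reads
$$
\sigma^2(\sigma+\mu)=\tfrac12\tau_1^2 .
$$
When it has three real roots, they satisfy $\sigma_1\ge0\ge\sigma_2\ge-2\mu/3\ge\sigma_3$.

The functions $W_\pm(F)=V(F)+\mu(\sqrt\mu\mp F_1)_+^2$ are convex and satisfy (A1). Since $m=1$, the relaxed energy $\widehat W$ is the convex envelope of their minimum, namely $\frac12\sigma_+^2+\frac14F_2^4$. Therefore
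$$
G_\pm=\tfrac12\min(\sigma,0)^2+\mu(\sqrt\mu\mp F_1)_+^2,\qquad G_++G_-\ge2\mu^2 .
$$
For $\varepsilon\le\mu^2/32$, the inequality $G_\pm\le\varepsilon$ implies $\sigma\ge-\sqrt{2\varepsilon}$ and $\pm F_1\ge\sqrt{3\mu/2}$. In a uniform neighbourhood of these strains $W_\pm=V$.

Theorem 1 now gives, for all data, a weak local minimizer of the polynomial problem which solves its Euler–Lagrange equation and satisfies $\sigma\ge-\sqrt{2\varepsilon}$. In dual terms, there is always a statically admissible $\tau$ and a measurable choice between $\sigma_1$ and $\sigma_2$ for which $(\tau_1/\sigma,\tau_2^{1/3})$ is the gradient of an admissible state. Where $\sigma=0$, the first component is to be read as $\pm\sqrt{2\mu}$.

This example also shows two limits of the theory. Take zero loads and $u=0$ on $\partial\Omega$. Testing the equation with $u$ gives
$$
\int_\Omega(\sigma u_x^2+u_y^4)\,dx\,dy=0 .
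$$
If $\sigma\ge0$ almost everywhere, then $u_y=0$, so $u=0$ and $\sigma=-\mu$, a contradiction. Every solution must therefore use a negative root. A local minimizer in $W^{1,4}$ or $L^\infty$ would have $\sigma\ge0$, by the proof of Lemma 3 with $\varepsilon=0$. So weak local minimality cannot in general be improved to strong local minimality.

Next let $u$ take values in $\mathbb R^2$, with $|u_x|$ and $|u_y|$ in (20). The two wells become a circle. The Legendre–Hadamard condition in the direction $a\otimes e_1$, with $a\perp u_x$, forces $\sigma\ge0$ for a weak local minimizer. The same contradiction shows that none exists. Some discreteness of the phases is thus needed for a general metastability theorem.

## 7. Concluding remarks

For separated phases, the failure of the minimum principle does not prevent exact equilibrium. The number of wells, their compatibility and the size of the loads play no part in the existence theorem. As for Ericksen's bar, the energy infimum is approached through solutions of the original equations.

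The method gives no regularity for the phase interfaces, and the Maxwell condition on them is not asserted. Under (A2) we obtain the spatial form of the equilibrium equations, and not the referential form. Separation also excludes critical points at which two coexisting phases merge. Such points can occur in Landau polynomials, and for symmetry-related wells with unequal moduli. Whether exact equilibria always exist in their presence, and whether Theorem 6 holds without perturbing the integrand, are not settled here.
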